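\documentclass[draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cin}{\mathbf{C}_\mathrm{in}}
\newcommand{\Cout}{\mathbf{C}_\mathrm{out}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Leading Term of the Benefit of\\ Encoder Cooperation Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cooperation facilitator that sends information at a small rate $\delta$ to the encoders of a multiple access channel can increase sum-capacity by an amount of order $\sqrt{\delta}$. This work studies the coefficient of $\sqrt{\delta}$. We show that no algorithm approximates it to a prescribed precision for all two-user, finite-alphabet, memoryless channels with rational transition probabilities. The proof determines the coefficient, up to an arbitrarily small normalized error, for a specially constructed family of channels with state information at the decoder. For this family the coefficient is given by an optimization over matrices of unbounded size, which can express whether a nonlocal game has entangled value one. We also give a channel on which coordinating pairs of symbols yields a strictly larger coefficient than the known single-letter strategy.
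\end{abstract}

\section{Introduction}

The design of a cooperative network rests on knowing how much rate a given amount of cooperation buys. Noorzad, Effros, and Langberg \cite{kUser,State} pose this question for a multiple access channel (MAC) whose encoders communicate through a cooperation facilitator (CF). They give conditions, both with and without state information, under which sum-capacity has infinite slope in the CF output rate $\delta$ at $\delta=0$.

Later work makes the infinite slope quantitative. For finite MACs without state, the gain tends to zero with $\delta$, and it is at least of order $\sqrt\delta$ under the conditions of \cite{kUser}; see \cite{Negligible}. Kosut, Effros, and Langberg \cite{EveryBit} show that the single-letter coordination strategy gains $\sqrt{2V_1^\star\delta}+o(\sqrt\delta)$, where $V_1^\star$ is an explicit variance. The coefficient of $\sqrt\delta$ thus measures what low-rate cooperation is worth. Since capacity at $\delta=0$ has a single-letter formula, one may expect the optimal coefficient to have one too.

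In this work, we show that the optimal coefficient cannot be computed (Section \ref{sec:main}). The result applies to finite alphabets, to any fixed positive CF input capacities, and to each of the five state information scenarios of \cite{State}. Our channels need no state information at the encoders, which is why one construction serves all five. In Section \ref{sec:example} we give a channel on which the coefficient of \cite{EveryBit} is not optimal.

The mechanism is as follows. On our channels, non-cooperating encoders may split the signal space of $n$ channel uses between them in many ways, all of which achieve sum-capacity. A low-rate CF breaks the tie. The best split solves a quadratic problem in $n\times n$ matrices, where $n$ plays the role that the dimension of entanglement plays in a nonlocal game. Most of our effort goes into a converse, which shows that no other code does appreciably better at order $\sqrt\delta$.

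Several other capacity problems are known to be intractable. Elkouss and P\'erez-Garc\'ia \cite{Elkouss} prove uncomputability for channels with memory. Recent preprints do so for memoryless models; see \cite{GaussUncomp}, the results on relay and interference channels reviewed there, and \cite{QuantUncomp}. Leditzky et al.\ \cite{Leditzky} build MACs from nonlocal games and obtain undecidability when the encoders share entanglement. Our network is classical, and the uncomputable quantity is the first correction to a capacity that is known exactly.

We take undecidability from the theorem $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP,BCV}. Gangbo et al.\ \cite{Gangbo} apply that theorem to a related quadratic problem, the optimal coupling of matrix tuples. Our converse begins with wringing \cite{Dueck,Ahlswede}, in an entropic form inspired by Kosut \cite{Kosut}. It ends with a dependence balance inequality for an auxiliary Gaussian observation, as in \cite{Ozarow,Hekstra,Kang}. The step that joins them is an analogue of Cram\'er's theorem on sums of independent variables: if the channel output is nearly i.i.d., then each input separately behaves like a Gaussian vector under weak observations.

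\section{Model} \label{sec:model}

\subsection{Preliminaries}

Logarithms are natural, and $c$ denotes an absolute constant that may change from line to line. For matrices, $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, and $\|\cdot\|_1$ are the operator, Frobenius, and trace norms.

We use the model of \cite{State} with finite alphabets and no cost constraints. A memoryless MAC is given by $p(s)p(y|s,x_1,x_2)$, where $S=(S_1,S_2)$. Before transmission, encoder $i$ describes its message to the CF at rate $C_{\rm in}^i$ and receives a reply at rate $C_{\rm out}^i$. The decoder observes the state and output sequences. Let $C_\tau(\Cin,\Cout)$ be the sum-capacity under vanishing average error. The values $\tau=0,T-1,T,\infty$ mean that encoder $i$ knows $S_i$ not at all, strictly causally, causally, or non-causally. The value $\tau=(\infty,s)$ further lets its description depend on $S_i^n$.

Fix $\tau$, $\Cin\in\R^2_{>0}$, and $\mathbf v\in\R^2_{>0}$ with $v_1+v_2=1$. The \emph{lower and upper gain coefficients} $\underline\kappa$ and $\overline\kappa$ are the limit inferior and limit superior, as $\delta\to0^+$, of
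\begin{equation*}
\frac{C_\tau(\Cin,\delta\mathbf v)-C_\tau(\Cin,\mathbf 0)}{\sqrt\delta}.
\end{equation*}

For $\tau=0$, the MAC is equivalent to a stateless MAC with output $(S,Y)$. Define
\begin{equation*}
\sigma_n(\delta)=\sup\Big\{\tfrac1nI(X_1^n,X_2^n;Y^n|S^n,V_0):I(X_1^n;X_2^n|V_0)\le n\delta\Big\}
\end{equation*}
and $\sigma_\infty=\sup_n\sigma_n$. Here $V_0$ is a finite time-sharing variable, and $(V_0,X_1^n,X_2^n)$ is independent of $S^n$. The single-letter coordination strategy corresponds to $\sigma_1$.

\begin{lem}[{\cite[Lemma VI.2]{Negligible}}] \label{lem:sigma}
If both components of $\Cin$ exceed $\max_{p(x_1,x_2)}I(X_1,X_2;Y|S)$, then for all $\delta\ge0$,
\begin{equation*}
\sigma_\infty(\delta)-\delta\le C_0(\Cin,\delta\mathbf v)\le\sigma_\infty(\delta).
\end{equation*}
\end{lem}

\subsection{A Matrix Optimization Problem}

Partition $\{1,\dots,k\}$ into sets $J_0\ne\emptyset$, $J_1$, and $J_2$. The coordinates in $J_0$ are shared, and those in $J_i$ belong to encoder $i$ alone. Let $M$ be a real $k\times k$ matrix with corresponding blocks $M_{ij}$, and put $M_n=M\otimes I_n$. Let $\mathcal K_n$ be the set of symmetric matrices on $\R^k\otimes\R^n$ of the form $K=K_0\oplus I\oplus0$ with respect to $(J_0,J_1,J_2)$, where $0\preceq K_0\preceq I$. Define
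\begin{equation*}
\Theta_n(M)=\max_{K\in\mathcal K_n}\frac1n\big\|K^{1/2}M_n(I-K)^{1/2}\big\|_F^2,
\qquad\Theta_\infty=\sup_n\Theta_n.
\end{equation*}
For each $n\le\infty$, $\sqrt{\Theta_n}$ is a seminorm bounded by $\|M\|_F$.

We call $M$ \emph{admissible} if it is rational, $\|M\|_{\rm op}\le1$, and $M_{00}+M_{00}^T\succ0$. Consider vectors $x_i$ supported on $J_0\cup J_i$. For admissible $M$, the form $\langle x_1,Mx_2\rangle$ is negative definite on the subspace $x_1+x_2=0$. Hence there is an integer $\Lambda\ge1$, which can be found by search, such that for all such vectors
\begin{equation} \label{eq:Lambda}
\langle x_1,Mx_2\rangle\le\Lambda|x_1+x_2|^2-\Lambda^{-1}\big(|x_1|^2+|x_2|^2\big).
\end{equation}

\subsection{A Family of State-Dependent MACs}

We define a MAC $W(M,a,p)$ from an admissible $M$ and rationals $a\in(0,1/10)$ and $p\in(0,1/2]$. Set
\begin{equation*}
\rho=1-a^2,\quad r_1=\rho^2(1-a),\quad r_2=\rho^2(1-a)^4,\quad
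\omega^2=\frac{1-r_2}2,\quad\epsilon=p^2\omega^4\log2 .
\end{equation*}
Then $|\omega^2-2a|\le ca^2$ and $1-r_1\le c\omega^2$. Let $\mathcal Z$ be a finite set of rational points on the complex unit circle such that every point of the circle lies within $a^2/12$ of $\mathcal Z$.

\textbf{Main component.} Encoder $i$ chooses $z_i\in\mathcal Z^{J_0\cup J_i}$, which we extend by ones to a vector in $\mathbb C^k$. Let $w=z_1z_2$; products of vectors are coordinatewise. Independently for each coordinate $j$, the state $S_j$ equals $0,1,2$ with probabilities $1-2p,p,p$, and
\begin{equation*}
\Pr\{Y_j=y\,|\,S_j=\ell,w\}=\tfrac14\big(1+\re(\bar y\,w_j^\ell)\big),\qquad y\in\{\pm1,\pm\mathrm i\}.
\end{equation*}
Write $\tilde Y_j=(S_j,Y_j)$. Let $Q$ be the law of $\tilde Y_j$ obtained by replacing $w_j^\ell$ with $r_\ell$ for $\ell\in\{1,2\}$. For $z=(z_1,z_2)$, let $d(z)=D(P_{\tilde Y|z}\|Q^k)$.

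\textbf{Auxiliary component.} This component cancels $d(z)$ and adds a bilinear reward. The quantity $d(z)/p$ does not depend on $p$, and it is a rational combination of logarithms of primes. We may therefore write
\begin{equation} \label{eq:primes}
\epsilon\omega^{-2}\langle\im z_1,M\im z_2\rangle-d(z)=p\sum_{q\in\mathcal P}\alpha_q(z)\log q ,
\end{equation}
where $\mathcal P$ is a finite set of primes, the $\alpha_q(z)$ are rational, and $|\alpha_q(z)|\le\alpha$. The set $\mathcal P$ and the integer $\alpha\ge1$ can be chosen independently of $p$. We require $p\le1/(2\alpha)$.

Let $N_0$ be a common denominator of the numbers $\pi_q(z)=p(\alpha+\alpha_q(z))\in[0,1]$. For each $q\in\mathcal P$, encoder 1 has an additional input in $\mathbb Z_q$, and there is an additional independent state, uniform on $\{1,\dots,N_0\}$. If this state is at most $N_0\pi_q(z)$, the decoder receives the input. Otherwise it receives an independent uniform element of $\mathbb Z_q$.

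All probabilities in $W(M,a,p)$ are rational. For $n$ channel uses, put $m=nk$ and regard $z_1$, $z_2$, $w$, and $\tilde Y$ as vectors of length $m$. Define $C_*=p\alpha\sum_{q\in\mathcal P}\log q$ and
\begin{equation*}
\Gamma=\omega^{-2}\,\E\langle\im z_1,M_n\im z_2\rangle,\qquad D_0=D(P_{\tilde Y|V_0}\|Q^m).
\end{equation*}
Divergences of conditional laws are always averaged over the conditioning variables. The next lemma is proved in Subsection \ref{pf:identity}.

\begin{lem} \label{lem:identity}
For $W(M,a,p)$,
\begin{equation*}
I(X_1^n,X_2^n;Y^n|S^n,V_0)\le nC_*+\epsilon\Gamma-D_0 .
\end{equation*}
Equality holds if the auxiliary inputs are uniform and independent of one another and of $(V_0,z)$.
\end{lem}

\section{Coding Strategy} \label{sec:coding}

By Lemma \ref{lem:sigma}, it suffices to specify an input distribution on blocks of $n$ channel uses. The CF then applies the coordination strategy of \cite{kUser} to these blocks.

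\textbf{Splitting the signal space.} Choose $K\in\mathcal K_n$ that attains $\Theta_n(M)$, and let $\Psi=K^{1/2}M_n(I-K)^{1/2}$. Let $G_1$ and $G_2$ be standard, jointly Gaussian vectors in $\R^m$ with $\E G_1G_2^T=t\Psi$, where $t\ge0$ is small. Put
\begin{equation*}
\theta_1=\phi K^{1/2}G_1,\qquad\theta_2=\phi(I-K)^{1/2}G_2,\qquad\phi^2=-2\log(1-a).
\end{equation*}

\textbf{Mapping to the input alphabet.} Given these angles, draw the symbols $z_{ij}\in\mathcal Z$ independently, with the law of $z_{ij}$ depending only on $\theta_{ij}$, so that
\begin{equation} \label{eq:kernel}
\E[z_{ij}^\ell\,|\,\theta_{ij}]=\rho_je^{\mathrm i\ell\theta_{ij}},\qquad\ell\in\{1,2\},\quad j\in J_0\cup J_i.
\end{equation}
Here $\rho_j=\rho$ for $j\in J_0$ and $\rho_j=\rho^2$ otherwise. The auxiliary inputs are uniform and independent.

With this choice, $\tilde Y$ depends on the angles only through $\theta_1+\theta_2$. At $t=0$ this sum is white, so $\tilde Y$ has law $Q^m$ exactly, whatever the matrix $K$. For $t>0$ we obtain the following bound, which is proved in Subsection \ref{pf:inner}.

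\begin{lem} \label{lem:inner}
For $W(M,a,p)$ and every $n\le\infty$, we have $\sigma_n(0)\ge C_*$ and
\begin{equation*}
\liminf_{\delta\to0^+}\frac{\sigma_n(\delta)-C_*}{\epsilon\sqrt\delta}\ge\sqrt{2\Theta_n(M)}-c\omega^2\sqrt k .
\end{equation*}
\end{lem}

\section{Main Result} \label{sec:main}

\begin{thm} \label{thm:main}
Fix $\tau\in\{0,T-1,T,\infty,(\infty,s)\}$, $\Cin\in\R^2_{>0}$, and $\mathbf v$. There is no algorithm that, given a finite-alphabet MAC with rational probabilities and a rational $\eta>0$, outputs a rational number in $[\underline\kappa-\eta,\overline\kappa+\eta]$. This remains true under the promise that $0<\underline\kappa\le\overline\kappa<\infty$.
\end{thm}

The proof, given in Subsection \ref{pf:main}, has two ingredients. The first is that the strategy of Section \ref{sec:coding} is nearly optimal at order $\sqrt\delta$ when $a$ is small.

\begin{thm} \label{thm:coefficient}
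There is an absolute constant $c_*$ such that the following holds for $W(M,a,p)$ whenever $M$ is admissible and $a\le1/(c_*\Lambda)$. For every $n\le\infty$, we have $\sigma_n(0)=C_*$ and
\begin{equation*}
\limsup_{\delta\to0^+}\bigg|\frac{\sigma_n(\delta)-C_*}{\epsilon\sqrt\delta}-\sqrt{2\Theta_n(M)}\bigg|\le c_*k\sqrt\omega .
\end{equation*}
\end{thm}

Subsection \ref{pf:converse} contains the converse. The second ingredient concerns $\Theta_\infty$ alone.

Consider a finite directed graph with at least one edge, no loops, and at most one edge between any two vertices. Each edge $e$ has a weight $d_e$ that is a positive perfect square, and each vertex $u$ has an integer demand $\beta_u$. An \emph{$n$-dimensional flow} assigns to each edge a real symmetric $n\times n$ matrix $A_e$ with $A_e^2=I$, such that
\begin{equation} \label{eq:flow}
\sum_{e\text{ leaving }u}d_eA_e-\sum_{e\text{ entering }u}d_eA_e=\beta_uI\qquad\text{for all }u.
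\end{equation}
The graph has \emph{approximate flows} if for every $\eta>0$ there are $n$ and such matrices $A_e$ that satisfy each equation up to an error of Frobenius norm $\eta\sqrt n$.

\begin{lem} \label{lem:flow}
From such a graph one can compute a partition, a rational matrix $M$ with $M_{00}+M_{00}^T\succeq0$, and a rational $\Theta^*$ with the following properties.

(i) For finite $n$, $\Theta_n(M)\le\Theta^*$, with equality if and only if an $n$-dimensional flow exists.

(ii) If $\Theta_\infty(M)=\Theta^*$, the graph has approximate flows.
\end{lem}

Flows can describe the perfect entangled strategies of a game, and this gives the next proposition. The two proofs are in Subsections \ref{pf:flow} and \ref{pf:undecidable}.

\begin{prop} \label{prop:undecidable}
No algorithm approximates $\Theta_\infty(M)$ to a prescribed precision for all admissible $M$.
\end{prop}

\section{Example: Two Letters Beat One} \label{sec:example}

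Take the complete bipartite graph $K_{3,3}$, directed from left to right, with unit weights and zero demands. Three numbers in $\{\pm1\}$ cannot sum to zero, so there is no one-dimensional flow. A two-dimensional flow assigns to edge $(i,j)$ the reflection
\begin{equation*}
\begin{pmatrix}\cos\varphi_{ij}&\sin\varphi_{ij}\\\sin\varphi_{ij}&-\cos\varphi_{ij}\end{pmatrix},
\qquad\varphi_{ij}=\frac{2\pi(i+j)}3 .
\end{equation*}
Lemma \ref{lem:flow} thus gives a matrix with $\Theta_1<\Theta_2$. This yields the case $n=1$ of the following proposition, which is proved in Subsection \ref{pf:example}.

\begin{prop} \label{prop:example}
Fix $\Cin\in\R^2_{>0}$ and $\mathbf v$, and let $\tau=0$. For every finite $n$ there is a finite MAC with
\begin{equation*}
\limsup_{\delta\to0^+}\frac{\sigma_n(\delta)-\sigma_n(0)}{\sqrt\delta}<\underline\kappa .
\end{equation*}
For $n=1$, the MAC can be chosen so that two-letter coordination already gives a strictly larger coefficient.
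\end{prop}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:identity}} \label{pf:identity}

The main component conveys $I(z;\tilde Y|V_0)=\sum_t\E\,d(z^{(t)})-D_0$, where $z^{(t)}$ is its input at time $t$. The auxiliary outputs have entropy at most $n\sum_q\log q$. With uniform independent auxiliary inputs they attain this value even given $(V_0,S^n,\tilde Y)$. Their entropy given all inputs and states is $\sum_{t,q}\E[1-\pi_q(z^{(t)})]\log q$. They therefore add at most $\sum_{t,q}\E\,\pi_q(z^{(t)})\log q$ to the mutual information. Now apply (\ref{eq:primes}).

\subsection{Proof of Lemma \ref{lem:inner}} \label{pf:inner}

We first check that (\ref{eq:kernel}) is feasible. Let $\mathcal H\subset\mathbb C^2$ be the convex hull of $\{(z,z^2):|z|=1\}$. The densities $1+2\re(\bar b_1z+\bar b_2z^2)$ on the circle show that $\mathcal H$ contains the ball of radius $1/4$ about the origin. Restricting $z$ to $\mathcal Z$ lowers the support function in any unit direction by at most $a^2/4$. The restricted hull thus contains $\rho\mathcal H\supseteq\rho^2\mathcal H$, as required.

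Let $n$ be finite. At $t=0$ we have $\Gamma=D_0=0$, so $\sigma_n(0)\ge C_*$. We may assume $\Theta_n>0$. By data processing,
\begin{equation*}
I(X_1^n;X_2^n)\le-\tfrac12\log\det(I-t^2\Psi\Psi^T)=\tfrac12t^2n\Theta_n+O(t^4),
\end{equation*}
so we may take $t=(1+o(1))\sqrt{2\delta/\Theta_n}$. The covariance of $\theta_1+\theta_2$ is $\phi^2I+O(t)$. Data processing then gives $D_0=O(t^2)=O(\delta)$.

Let $\Xi=K^{1/2}\Psi(I-K)^{1/2}$, so that $\E\theta_1\theta_2^T=\phi^2t\Xi$. Centered jointly Gaussian scalars satisfy $\E\sin x\sin y=e^{-(\E x^2+\E y^2)/2}\sinh\E xy$. Hence $\omega^{-2}\E[\im z_{1j}\im z_{2j'}]$ equals $t\Xi_{jj'}$ up to a relative error of $c\omega^2$. We have $\tr M_n^T\Xi=n\Theta_n$, $\|\Xi\|_F^2\le n\Theta_n$, and $\|M_n\|_F^2\le nk$. Therefore
\begin{equation*}
\Gamma\ge tn\big(\Theta_n-c\omega^2\sqrt{k\Theta_n}\big).
\end{equation*}
Lemma \ref{lem:identity} completes the proof for finite $n$. The case $n=\infty$ follows from $\sigma_\infty\ge\sigma_n$.

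\subsection{Proof of Theorem \ref{thm:coefficient}} \label{pf:converse}

Put $\lambda=\sqrt\delta$ and $\Delta=\lambda^{3/4}$. In this subsection, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ with the channel fixed, and they are uniform in $n$ and in the input distribution. Constants denoted by $c'$ may depend on the channel. We show that if $I(z_1;z_2|V_0)\le n\delta$, then
\begin{equation} \label{eq:goal}
\epsilon\Gamma-D_0\le\epsilon n\lambda\big(\sqrt{2\Theta_n}+ck\sqrt\omega\big)+o(\lambda)m .
\end{equation}
Together with Lemmas \ref{lem:identity} and \ref{lem:inner}, this proves the theorem. We may assume that $\epsilon\Gamma\ge D_0$.

We identify $\mathbb C^m$ with $\R^{2m}$ and write $\|x\|^2=\E|x|^2$ for random vectors. The standard Gaussian law is $\gamma$, and $G,G_0,G_1,G_2$ denote fresh independent vectors with this law. If $\|x\|^2=O(m)$ and $\|x-x'\|^2=o(m)$, then by the Cauchy--Schwarz inequality the conditional second moment matrices of $x$ and $x'$ differ by $o(m)$ in expected trace norm. We also use four standard facts.

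(F1) Suppose the coordinates of a vector are bounded by $b$ under a law $P$ and under a product law $P'$. Then the two mean vectors are at squared distance at most $cb^2D(P\|P')$, by Pinsker's inequality. There is also a coupling in which the expected number of unequal coordinates is at most $\sqrt{mD(P\|P')/2}$ \cite{Marton}.

(F2) Any law $P$ can be coupled to $\gamma$ at mean squared distance at most $2D(P\|\gamma)$ \cite{Talagrand}.

(F3) Let $P$ and $P'$ be priors on $x$ with finite second moments, and let $U_s=\sqrt s\,x+G$. Then \cite{Verdu}
\begin{equation*}
D(P_{U_s}\|P'_{U_s})=\frac12\int_0^s\E_P\big|\E_P[x|U_u]-\E_{P'}[x|U_u]\big|^2du .
\end{equation*}

(F4) Let $x'$ be the sum of $x$ and independent Gaussian noise. If $P'$ is Gaussian and $\Cov_{P'}(x)\preceq b\Cov_{P'}(x')$, then $D(P_{x'}\|P'_{x'})\le bD(P_x\|P'_x)$. After splitting the noise and whitening, this is the decay of relative entropy under the Ornstein--Uhlenbeck semigroup \cite{Gross}.

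\textbf{Step 1: Wringing.} For a law $P$ of $z$, let
\begin{equation*}
\Phi(P)=-\sum_{i=1}^2\tr\big(I+\Cov_P(z_i)\big)^{-1}.
\end{equation*}
This function is concave and takes values in $[-4m,0]$. Among finite variables $V$ that refine $V_0$, choose one that minimizes
\begin{equation} \label{eq:potential}
I(z_1;z_2|V)-\Delta H(z|V)+\lambda^{9/4}\,\E\Phi(P_{z|V}).
\end{equation}
A minimizer exists by continuity and Carath\'eodory's theorem. We take $V$ independent of the channel given $z$. Comparison with $V=V_0$ gives
\begin{equation} \label{eq:info}
I(z_1;z_2|V)\le n\delta+o(\delta)m
\end{equation}
and $I(V;z|V_0)=O(\lambda^{5/4})m$. Hence
\begin{equation*}
D_V:=D(P_{\tilde Y|V}\|Q^m)\le D_0+o(\lambda)m .
\end{equation*}

Refining $V$ by a further variable $V'$ cannot lower (\ref{eq:potential}). Conditionally on each value of $V$, this says that
\begin{equation} \label{eq:refine}
I(V';z_1)+I(V';z_2)+\lambda^{9/4}\big(\Phi(P_z)-\E\Phi(P_{z|V'})\big)\le(1+\Delta)I(V';z).
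\end{equation}
All three terms on the left are nonnegative. We use (\ref{eq:refine}) twice.

First, let $f(z_1)$ and $g(z_2)$ have mean zero, variance one, and correlation $\varrho\ge0$. Let $V'=\pm1$ with probabilities $(1\pm\varepsilon(f+g))/2$. The terms of order $\varepsilon^2$ give $(1+\varrho)^2\le(1+\Delta)(1+\varrho)$, so $\varrho\le\Delta$. Consequently, every vector $g(z_2,V)$ with $\E[g|V]=0$ satisfies
\begin{equation} \label{eq:maxcorr}
\big\|\E[g|z_1,V]\big\|\le\Delta\|g\|.
\end{equation}

Second, let $V'$ be a conditionally independent copy of $z_1$ given $(z_2,V)$. Then $I(V';z)=I(V';z_2)=I(z_1;z_2)$. Write $\Sigma=\Cov(z_2|V)$ and $\Sigma'=\Cov(z_2|z_1,V)$. From (\ref{eq:info}) and (\ref{eq:refine}),
\begin{equation*}
\E\tr(I+\Sigma')^{-1}-\E\tr(I+\Sigma)^{-1}=O(\lambda^{1/2})m .
\end{equation*}
Apply the identity
\begin{equation} \label{eq:resolvent}
B^{-1}-A^{-1}=A^{-1}(A-B)A^{-1}+(B^{-1}-A^{-1})B(B^{-1}-A^{-1})
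\end{equation}
with $A=I+\Sigma$ and $B=I+\Sigma'$. Since $\E[B|V]\preceq A$ and $B\succeq I$, we get
\begin{equation} \label{eq:resclose}
\E\big\|(I+\Sigma')^{-1}-(I+\Sigma)^{-1}\big\|_F^2=o(m).
\end{equation}
Here and below, every statement also holds with the encoders exchanged.

\textbf{Step 2: Means.} For $\ell\in\{1,2\}$, the variable $\hat w_j^{(\ell)}=(2/p)Y_j\mathbf 1\{S_j=\ell\}$ has mean $w_j^\ell$ given $z$, and mean $r_\ell$ under $Q$. By (F1), every $V'$ that is independent of $\tilde Y$ given $z$ satisfies
\begin{equation} \label{eq:mean}
\big\|\E[w|V']-r_1\big\|^2\le cp^{-2}D(P_{\tilde Y|V'}\|Q^m).
\end{equation}
Let $\mu_i=\E[z_i|V]$ and $e=\mu_1\mu_2-r_1$. By (\ref{eq:maxcorr}) and (\ref{eq:mean}),
\begin{equation} \label{eq:e}
\|e\|^2\le cp^{-2}D_V+o(\lambda)m .
\end{equation}
In each coordinate we have $|\mu_i|\ge r_1-|e|$ and
\begin{equation*}
\im\mu_1+\im\mu_2=(1-r_1)\im\mu_1+(1-|\mu_1|^2)\im\mu_2+\im(\bar\mu_1e).
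\end{equation*}
The right side has modulus at most $c\omega^2(|\im\mu_1|+|\im\mu_2|)+3|e|$. If $c_*$ is large, (\ref{eq:Lambda}) therefore gives
\begin{equation*}
\E\langle\im\mu_1,M_n\im\mu_2\rangle\le c\Lambda\|e\|^2-\frac1{2\Lambda}\sum_i\|\im\mu_i\|^2 .
\end{equation*}
Let $\bar\Gamma=\omega^{-2}\E\langle\im(z_1-\mu_1),M_n\im(z_2-\mu_2)\rangle$. For large $c_*$ we have $c\Lambda\epsilon(p\omega)^{-2}\le c\Lambda\omega^2\le1/2$, and so
\begin{equation} \label{eq:reduced}
0\le\epsilon\Gamma-D_0\le\epsilon\bar\Gamma-\frac12D_V-\frac{\epsilon}{2\Lambda\omega^2}\sum_i\|\im\mu_i\|^2+o(\lambda)m .
\end{equation}
By (\ref{eq:maxcorr}), $\bar\Gamma=O(\Delta)m$. Thus $D_V$, $\|e\|^2$, and $\|\im\mu_i\|^2$ are all $O(\Delta)m$. It follows also that $\|z_i-\mu_i\|^2\le c\omega^2m+o(m)$.

We now pass to the parts of the inputs that the output reveals. Define
\begin{equation*}
\xi_1=\omega^{-1}\im\big((z_1-\mu_1)\mu_2\big),\qquad\xi_2=\omega^{-1}\im\big((z_2-\mu_2)\mu_1\big).
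\end{equation*}
Call coordinate $j$ \emph{good} if $|e_j|\le\omega^2$ and $|\im\mu_{ij}|\le\omega$ for both $i$. The expected number of other coordinates is $O(\Delta)m$. On a good coordinate, $\re\mu_{1j}\re\mu_{2j}\ge1-c\omega^2$.

Let $B_1$, $B_2$, and $B_0$ be diagonal matrices with entries $1/\re\mu_{2j}$, $1/\re\mu_{1j}$, and the common sign of these two numbers on good coordinates. Their other diagonal entries equal one. Then
\begin{equation*}
\big\|\omega^{-1}\im(z_i-\mu_i)-B_i\xi_i\big\|^2=O(\Delta)m .
\end{equation*}
Put $M'=B_1M_nB_2$. Since $\Delta^{3/2}=o(\lambda)$, (\ref{eq:maxcorr}) gives
\begin{equation} \label{eq:Mprime}
\bar\Gamma=\E\langle\xi_1,M'\xi_2\rangle+o(\lambda)m,\qquad\|M'-B_0M_nB_0\|_{\rm op}\le c\omega^2\le1 .
\end{equation}

Finally, $\E[w|z_2,V]-r_1=\mu_1(z_2-\mu_2)+e+z_2(\E[z_1|z_2,V]-\mu_1)$. Let $\Upsilon$ multiply good coordinates by $1/\mu_{1j}$ and the others by zero. Then $\|\Upsilon\|_{\rm op}\le2$ and
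\begin{equation} \label{eq:invert}
\big\|z_2-\mu_2-\Upsilon\big(\E[w|z_2,V]-r_1\big)\big\|^2=o(m).
\end{equation}

\textbf{Step 3: Covariances.} Call a random positive semidefinite matrix \emph{$b$-bounded} if it is $\preceq bI+B$ for some $B\succeq0$ with $\E\tr B=o(m)$.

By the coupling in (F1), the second moment matrix of $\hat w^{(1)}-r_1$ given $V$ is within $o(m)$, in expected trace norm, of a matrix that is block diagonal with $2\times2$ blocks. Its part outside these blocks thus has expected trace norm $o(m)$. The second moment matrix of $w-r_1$ has the same part outside the blocks, and its $j$th diagonal block has trace at most $c\omega^2+2|\E[w_j|V]-r_1|$. It is therefore $c\omega^2$-bounded. By (\ref{eq:invert}), so is $\Sigma$.

Let $\tilde\Sigma$ be $\Sigma$ with its eigenvalues truncated at $c\omega^2\le1$. Then $\E\|\Sigma-\tilde\Sigma\|_1=o(m)$. By (\ref{eq:resolvent}),
\begin{equation*}
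\tilde\Sigma-\Sigma'\preceq(I+\tilde\Sigma)\big[(I+\Sigma')^{-1}-(I+\tilde\Sigma)^{-1}\big](I+\tilde\Sigma).
\end{equation*}
By (\ref{eq:resclose}), the right side has expected trace norm $o(m)$. So does the positive part of $\tilde\Sigma-\Sigma'$. As $\E\tr\Sigma'\le\E\tr\Sigma$, we conclude that $\E\|\Sigma'-\tilde\Sigma\|_1=o(m)$.

Let $F=\omega^{-1}\im w$, $K_F=\Cov(F|z_1,V)$, and $K_i=\Cov(\xi_i|V)$. For $x\in\mathbb C^m$, let $L_x$ be the map $y\mapsto\im(xy)$, which has trace norm $\sum_j|x_j|$. Then
\begin{equation*}
K_F=\omega^{-2}L_{z_1}\Sigma'L_{z_1}^T,\qquad K_2=\omega^{-2}L_{\mu_1}\Sigma L_{\mu_1}^T .
\end{equation*}
Replace $\Sigma$ and $\Sigma'$ by $\tilde\Sigma$, and use $\E\|L_{z_1}-L_{\mu_1}\|_1\le c\omega m+o(m)$. This shows that $K_F$ is $c$-bounded and that $\E\|K_F-K_2\|_1\le c\omega m+o(m)$. Moreover, by (\ref{eq:maxcorr}) and (\ref{eq:e}),
\begin{equation} \label{eq:chi}
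\E[F|z_1,V]=\xi_1+\chi,\qquad\|\chi\|^2\le c(p\omega)^{-2}D_V+o(\lambda)m .
\end{equation}

We next estimate $F$ from the output with an error of constant variance. The variables $f_j=\im\hat w_j^{(1)}/\omega$ and $f_j'=(1-\re\hat w_j^{(2)})/(2\omega^2)$ are unbiased for $F_j$ and $F_j^2$. With $\nu=5(p\omega)^{-2}$ and independent fair signs, put
\begin{equation*}
\hat F_j=f_j\pm\sqrt{\nu+f_j'-f_j^2}.
\end{equation*}
Then $|\hat F_j|\le c/(p\omega)$. Given $(z,V)$, the errors $\hat F_j-F_j$ are independent with mean zero and variance $\nu$. Under $Q^m$, the $\hat F_j$ are i.i.d.\ with mean zero and variance $1+\nu$. The divergence of $P_{\hat F|V}$ from this product law is at most $D_V$.

The coupling in (F1) now gives $\E\|\E[FF^T|V]-I\|_1=o(m)$. By (\ref{eq:chi}), $\E[FF^T|V]$ is within $o(m)$ of $K_1+\E[K_F|V]$. Hence $E=K_1+K_2-I$ satisfies $\E\|E\|_1\le c\omega m+o(m)$.

Let $\Pi_i$ project onto the coordinates in $J_i$. Since $\xi_1$ vanishes on $J_2$ and $\xi_2$ vanishes on $J_1$,
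\begin{equation*}
K_1=\Pi_0K_1\Pi_0+\Pi_1+E\Pi_1+\Pi_1E\Pi_0,\qquad\Pi_0K_1\Pi_0\preceq\Pi_0(I+E)\Pi_0 .
\end{equation*}
Truncate the eigenvalues of $\Pi_0K_1\Pi_0$ at one and add $\Pi_1$. The result is a $V$-measurable matrix $A_1\in\mathcal K_n$ with $\|K_1-A_1\|_1\le3\|E\|_1$. With $A_2=I-A_1$, we obtain
\begin{equation} \label{eq:cov}
\E\|K_1-A_1\|_1+\E\|K_2-A_2\|_1+\E\|K_F-A_2\|_1\le c\omega m+o(m).
\end{equation}

\textbf{Step 4: A rough Gaussian approximation.} Let $R=\hat F-\E[F|z_1,V]$. Given $(z_1,V)$, this vector has mean zero and covariance $K_F+\nu I$. We claim that for each fixed $u>0$,
\begin{equation} \label{eq:rough}
D\big(P_{\sqrt uR+G|z_1,V}\,\big\|\,\gamma\big)\le c'u^2m+o(m).
\end{equation}

Let $Z_u=\sqrt u(z_2-\mu_2)+G$, so that $I(Z_u;\tilde Y|V)\le um$. Apply (\ref{eq:mean}) with $V'=(V,Z_u)$, and then (\ref{eq:invert}). This gives $\|\E[z_2|Z_u,V]-\mu_2\|^2\le c'um+o(m)$, uniformly in $u$. By (F3), with $P'$ the point mass at zero, $D(P_{Z_u|V}\|\gamma)\le c'u^2m+o(m)$.

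Conditioning on $z_1$ adds $I(Z_u;z_1|V)=o(m)$ to this divergence. The map $L_{z_1}$ sends $\gamma$ to $\gamma$, and centering does not increase divergence from $\gamma$. After rescaling $u$, (\ref{eq:rough}) therefore holds with $R$ replaced by $R'=F-\E[F|z_1,V]$.

Given $(z,V)$, the vector $R''=\hat F-F$ has independent, bounded, centered coordinates. By (F1) and (F3), it satisfies the same bound conditionally on $(z,V)$. Now $\sqrt uR+G$ is distributed as the normalized sum of $\sqrt{2u}R'+G_1$ and $\sqrt{2u}R''+G_2$. The chain rule, convexity, and data processing give (\ref{eq:rough}).

\textbf{Step 5: Linear estimation is nearly optimal.} Let $s_0=8\lambda/\sqrt\omega$. We show that for $U=\sqrt s\,\xi_1+G$, uniformly in $0<s\le s_0$,
\begin{equation} \label{eq:linear}
\big\|\E[\xi_1|U,V]-\sqrt sA_1U\big\|^2\le c\omega sm+c(p\omega)^{-2}D_V+o(\lambda)m .
\end{equation}
The left side depends only on the law of $(\xi_1,U,V)$. We are thus free to correlate the noise with $R$. We do this so that $U$ is almost an observation of $\hat F=\xi_1+\chi+R$.

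Fix $u\in(0,1/4)$, and put $\eta=\sqrt u$ and $\beta=s/u$. By (\ref{eq:rough}) and (F2), there is a vector
\begin{equation*}
N'=\sqrt uR+G_0+\zeta,\qquad\|\zeta\|^2\le c'u^2m+o(m),
\end{equation*}
whose law given $(z_1,V)$ is exactly $\gamma$. Then $N=\sqrt\beta N'+\sqrt{1-\beta-\eta}\,G_1+\sqrt\eta\,G_2$ also has law $\gamma$ given $(z_1,V)$. We take $U=\sqrt s\,\xi_1+N$. It decomposes as $U=U'+U''$, where
\begin{align*}
U'&=\sqrt s\,\hat F+\sqrt\beta\,G_0+\sqrt{1-\beta-\eta}\,G_1,\\
U''&=\sqrt\beta\,\zeta-\sqrt s\,\chi+\sqrt\eta\,G_2 .
\end{align*}

\emph{The estimate of $R$.} Condition on $(z_1,V)$ and expand $\E[R|N']$ in Hermite polynomials. Passing from $N'$ to $N$ multiplies the part of degree $j$ by $\beta^{j/2}$. Hence
\begin{equation*}
\big\|\E[R|N,z_1,V]-\sqrt\beta\,LN\big\|^2\le\beta^2\|R\|^2=o(\lambda)m,
\end{equation*}
where
\begin{equation*}
L=\E[RN'^T|z_1,V]=\sqrt u(K_F+\nu I)+\E[R\zeta^T|z_1,V].
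\end{equation*}
Let $b\ge1$ be an absolute constant for which $K_F$ is $b$-bounded. Let $\Pi$ be the spectral projection of $K_F$ onto $[0,2b]$, so that $\E\tr[(K_F+\nu I)(I-\Pi)]=o(m)$. Bessel's inequality, the Cauchy--Schwarz inequality, and (\ref{eq:cov}) give, in turn,
\begin{align*}
\E\|(I-\Pi)L\|_F^2&=o(m),\\
\E\big\|\Pi\,\E[R\zeta^T|z_1,V]\big\|_F^2&\le(2b+\nu)\|\zeta\|^2,\\
\E\|\Pi(K_F+\nu I)-(A_2+\nu I)\|_F^2&\le c\omega m+o(m).
\end{align*}
The last line uses $\|B\|_F^2\le\|B\|_{\rm op}\|B\|_1$ for $B=\Pi K_F-A_2$. Recall that $N$ is independent of $(z_1,V)$ and that $\|U-N\|^2=O(s)m$. Conditioning on $(U,V)$, we obtain
\begin{equation} \label{eq:estR}
\big\|\E[R|U,V]-\sqrt s(A_2+\nu I)U\big\|^2\le(c\omega+c'u)sm+o(\lambda)m .
\end{equation}

\emph{The estimate of $\hat F$.} The vector $U'$ is $\sqrt s\hat F$ plus independent white noise of variance $1-\eta$. Under $Q^m$, the posterior of $\hat F$ given $U'$ is a product law. Since $\hat F_j$ is bounded, Taylor expansion shows that its mean $\psi$ satisfies
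\begin{equation*}
\Big|\psi_j-\frac{\sqrt s(1+\nu)}{1-\eta}U_j'\Big|\le c's\big(1+U_j'^2\big).
\end{equation*}
It follows that $\|\psi-\sqrt s(1+\nu)U\|^2\le c'\eta sm+o(\lambda)m$. By the chain rule, the divergence of $P_{\hat F|U',U'',V}$ from this product posterior is at most
\begin{equation*}
D_V+I(\hat F;U''|U',V)\le D_V+\frac{\|\sqrt\beta\,\zeta-\sqrt s\,\chi\|^2}{2\eta}\le D_V+c'\sqrt u\,sm+o(\lambda)m .
\end{equation*}
Apply (F1), and then condition on $(U,V)$. This gives
\begin{equation} \label{eq:estF}
\big\|\E[\hat F|U,V]-\sqrt s(1+\nu)U\big\|^2\le c(p\omega)^{-2}D_V+c'\sqrt u\,sm+o(\lambda)m .
\end{equation}

Since $\xi_1=\hat F-R-\chi$, the bounds (\ref{eq:chi}), (\ref{eq:estR}), and (\ref{eq:estF}) yield (\ref{eq:linear}) with an extra term $c'\sqrt u\,\lambda m$. The left side of (\ref{eq:linear}) does not depend on $u$, and $u$ is arbitrarily small. The extra term can thus be absorbed in $o(\lambda)m$.

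\textbf{Step 6: Dependence balance.} Let $U_i=\sqrt{s_0}\,\xi_i+G_i$. Given $V$, let $P'$ be the reference law under which the $\xi_i$ are independent with laws $\mathcal N(0,A_i)$. Its conditional mean estimator is $\sqrt sA_i(I+sA_i)^{-1}U$, which differs from $\sqrt sA_iU$ by $O(s^3)m$ in squared norm. We bound the two marginal divergences by (F3) and (\ref{eq:linear}), and we bound $I(U_1;U_2|V)$ by (\ref{eq:info}). For small $\delta$, this gives
\begin{equation*}
D(P_{U_1U_2|V}\|P'_{U_1U_2|V})\le c\delta m+cs_0(p\omega)^{-2}D_V .
\end{equation*}

Put $t=\lambda\sqrt{2/(\Theta_n+k\omega)}$ and $Z=\sqrt t(\xi_1+M'\xi_2)+G$. Since $5t<s_0$, we can obtain $Z$ by adding independent Gaussian noise to $\sqrt{t/s_0}\,(U_1+M'U_2)$. Fact (F4) applies with $b=10t/s_0$, so
\begin{equation} \label{eq:DZ}
D_Z:=D(P_{Z|V}\|P'_{Z|V})\le ct\big(\sqrt\omega\,\lambda m+(p\omega)^{-2}D_V\big).
\end{equation}

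Suppose $x$ has second moment matrix $K$, and let $0\preceq A\preceq5I$. Write $D_A$ for the divergence of $\sqrt t\,x+G$ from $\mathcal N(0,I+tA)$. Then
\begin{align*}
I(x;\sqrt t\,x+G)+D_A&=\tfrac12\log\det(I+tA)+\tfrac t2\tr\big[(I+tA)^{-1}(K-A)\big]\\
&=\tfrac t2\tr K-\tfrac{t^2}4\tr A^2+\text{error},
\end{align*}
where the error is at most $ct^2\|K-A\|_1+ct^3m$ in modulus. Since $I(z_1;z_2|Z,V)\ge0$,
\begin{align*}
I(z_1;z_2|V)&\ge I(z;Z|V)-I(z_1;Z|z_2,V)-I(z_2;Z|z_1,V)\\
&\ge I(z;Z|V)-I(\xi_1;\sqrt t\,\xi_1+G|V)-I(\xi_2;\sqrt tM'\xi_2+G|V).
\end{align*}
Expand the three terms with $A$ equal to $A_1+M'A_2M'^T$, $A_1$, and $M'A_2M'^T$, respectively. The errors are controlled by (\ref{eq:cov}), since the cross-covariance of $\xi_1$ and $\xi_2$ has expected trace norm $O(\Delta)m$ by (\ref{eq:maxcorr}). We obtain
\begin{equation*}
n\delta\ge t\,\E\langle\xi_1,M'\xi_2\rangle-\tfrac{t^2}2\E\tr(A_1M'A_2M'^T)-D_Z-c\omega t^2m-o(\delta)m .
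\end{equation*}
Because $B_0A_1B_0\in\mathcal K_n$, (\ref{eq:Mprime}) shows that the trace is at most $n\Theta_n+c\omega^2m$. Divide by $t$ and use (\ref{eq:Mprime}) and (\ref{eq:DZ}):
\begin{equation*}
\bar\Gamma\le n\lambda\big(\sqrt{2\Theta_n}+ck\sqrt\omega\big)+c(p\omega)^{-2}D_V+o(\lambda)m .
\end{equation*}
For large $c_*$ we have $c\epsilon(p\omega)^{-2}\le1/2$. Substituting in (\ref{eq:reduced}) proves (\ref{eq:goal}).

\subsection{Proof of Lemma \ref{lem:flow}} \label{pf:flow}

Number the edges $1,2,\dots$, and let $J_0$ contain two coordinates for each edge, one for its tail and one for its head. Let $J_1$ and $J_2$ be copies of $J_0$. Let $H$ have one column for each vertex $u$, with entry $\sqrt{d_e}$ at each end of an edge $e$ that lies at $u$, and zeros elsewhere. Put $\beta=\mathrm{diag}(\beta_u)$ and
\begin{equation*}
\Omega=\bigoplus_e\begin{pmatrix}0&e\\-e&0\end{pmatrix},\qquad N=\Omega+HH^T,\qquad
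L=H\beta H^T-\tfrac12(NN^T-N^TN).
\end{equation*}
The nonzero blocks of $M$ are $M_{00}=N$, $M_{02}=(L+I)/2$, and $M_{10}=(L-I)/2$. Note that $M_{02}M_{02}^T-M_{10}^TM_{10}=L$. Define
\begin{equation*}
4\Theta^*=\|N\|_F^2+2\|M_{02}\|_F^2+2\|M_{10}\|_F^2+\|\beta\|_F^2+\|\Omega\|_F^2 .
\end{equation*}

Write $K_0=(I+C)/2$, where $C$ is a symmetric contraction, and omit the factors $\otimes I_n$. Then
\begin{align*}
4\big\|K^{1/2}M_n(I-K)^{1/2}\big\|_F^2={}&\|N\|_F^2+2\|M_{02}\|_F^2+2\|M_{10}\|_F^2\\
&+2\tr(CH\beta H^T)-\tr(CNCN^T).
\end{align*}
Since $\Omega$ is antisymmetric,
\begin{equation*}
\tr(CNCN^T)=\|H^TCH\|_F^2+\tfrac12\|C\Omega+\Omega C\|_F^2-\tr(C^2\Omega^T\Omega).
\end{equation*}
Hence $4n\Theta^*-4\|K^{1/2}M_n(I-K)^{1/2}\|_F^2$ equals
\begin{equation} \label{eq:defect}
\|H^TCH-\beta\|_F^2+\tfrac12\|C\Omega+\Omega C\|_F^2+\tr\big[(I-C^2)\Omega^T\Omega\big].
\end{equation}
All three terms are nonnegative, so $\Theta_n\le\Theta^*$. For a flow, $C=\bigoplus_e\mathrm{diag}(A_e,-A_e)$ makes all three vanish.

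Conversely, take a sequence along which (\ref{eq:defect}), divided by $n$, tends to zero. Write $B\approx B'$ if $\|B-B'\|_F/\sqrt n\to0$. The $(e,e')$ block of $C\Omega+\Omega C$ has norm at least $|e-e'|\,\|C_{ee'}\|_F$, so $C_{ee'}\approx0$ for $e\ne e'$. Its diagonal blocks show that
\begin{equation*}
C_{ee}\approx\begin{pmatrix}A_e&B_e\\B_e&-A_e\end{pmatrix},
\end{equation*}
where $A_e$ and $B_e$ are the upper blocks of $C_{ee}$.

The block of $H^TCH$ indexed by the two endpoints of $e$ is $\approx d_eB_e$. Thus $B_e\approx0$. The diagonal blocks of $H^TCH$ give (\ref{eq:flow}) up to $\approx$. The last term of (\ref{eq:defect}) gives $\tr(I-A_e^2)/n\to0$. Rounding the eigenvalues of the symmetric contraction $A_e$ to $\pm1$ now proves (ii). If (\ref{eq:defect}) is zero, each of these relations is exact, which completes (i).

\subsection{Proof of Proposition \ref{prop:undecidable}} \label{pf:undecidable}

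A game consists of a distribution on pairs $(x,y)$ from a finite question set, together with a list of rejected tuples $(x,y,i,j)$, where $i$ and $j$ range over a finite answer set. A synchronous strategy consists of orthogonal projections $P_i^x$ on some $\mathbb C^n$ with $\sum_iP_i^x=I$ for every $x$. On questions $(x,y)$ it answers $(i,j)$ with probability $\tr(P_i^xP_j^y)/n$.

We use $\mathrm{MIP}^*=\mathrm{RE}$ \cite{MIP} in the following form, which is contained in \cite[Theorem 1.1]{BCV}. \emph{From a Turing machine one can compute a game such that some synchronous strategy is accepted with probability one if the machine halts, and every synchronous strategy is accepted with probability at most $1/2$ otherwise.}

\textbf{From games to relations.} A \emph{relation} is a set of distinct variables, and it asks that projections assigned to them sum to $I$. Introduce variables $P_i^x$ and $\bar P_i^x$. For each $x$, impose the relation $\{P_i^x\}_i$. For each $(x,i)$, impose the same relation with $P_i^x$ replaced by $\bar P_i^x$. For each rejected tuple whose questions have positive probability, impose the relation formed by $P_i^x$, $\bar P_j^y$, and a fresh variable.

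Finally, add relations that pair an existing variable with a fresh one, until each variable $v$ lies in a perfect square number $d_v$ of relations. A perfect strategy solves this system, since $\tr(P_i^xP_j^y)=0$ implies $P_i^xP_j^y=0$. Identifying $\mathbb C^n$ with $\R^{2n}$ makes the solution real.

\textbf{From relations to flows.} Create vertices $r^\pm$ for each relation $r$, with demands $\pm(2-|r|)$. Create vertices $v^\pm$ for each variable $v$, with demand zero. For $v\in r$, add edges $r^+\to v^+$ and $v^-\to r^-$ of weight one. Add an edge $v^+\to v^-$ of weight $d_v$. A solution $(P_v)$ gives a flow, by placing $2P_v-I$ on every edge that meets $v^\pm$. Thus if the machine halts, the matrix of Lemma \ref{lem:flow} has $\Theta_\infty=\Theta^*$.

Suppose instead that $\Theta_\infty=\Theta^*$, and take a sequence of approximate flows with vanishing error. Let $A_v$ be the matrix on $v^+\to v^-$. Multiply the equation at $v^+$ by $A_v$ and take the trace. Each edge $e$ entering $v^+$ has $\tr(A_eA_v)\le n$, so each has $A_e\approx A_v$. Hence the projections $P_v=(I+A_v)/2$ satisfy $\sum_{v\in r}P_v\approx I$ for every $r$.

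Multiplying a relation by one of its members and taking the trace shows that $P_vP_{v'}\approx0$ for distinct $v,v'\in r$. Also $\bar P_i^x\approx P_i^x$. Label the answers by consecutive integers, and let $H^x=\sum_iiP_i^x$. Let $\Pi_i^x$ be the spectral projection of $H^x$ onto the points whose nearest label is $i$, with ties broken downward. These projections sum to $I$.

Since $(H^x-i)P_i^x\approx0$, we have $\Pi_j^xP_i^x\approx0$ for $j\ne i$. Therefore $\Pi_i^x\approx\Pi_i^xP_i^x\approx P_i^x$. The strategies $(\Pi_i^x)$ are thus rejected with probability tending to zero, and the machine halts.

\textbf{Conclusion of the proof.} The machine runs forever if and only if $\Theta_\infty(M)<\Theta^*$. Adding a small positive rational multiple of $I$ to $M_{00}$ and rescaling makes $M$ admissible. Since $\sqrt{\Theta_\infty}$ is a seminorm bounded by the Frobenius norm, an algorithm for admissible matrices would approximate $\Theta_\infty(M)$ to any precision. We could then enumerate the machines that run forever, which is impossible.

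\subsection{Proof of Theorem \ref{thm:main}} \label{pf:main}

Suppose such an algorithm exists. Given an admissible $M$ and a rational $\eta>0$, find $\Lambda$. Choose $a\le1/(c_*\Lambda)$ so that $c_*k\sqrt\omega$ is smaller than both $\eta$ and $\|M_{00}\|_F/2$. The choice $K_0=I/2$ shows that the latter is at most $\sqrt{\Theta_\infty(M)}$.

By Lemma \ref{lem:identity}, every input distribution of $W(M,a,p)$ satisfies
\begin{equation*}
I(X_1,X_2;Y|S)\le p\Big(k+\alpha\sum_{q\in\mathcal P}\log q\Big).
\end{equation*}
Choose $p\le1/(2\alpha)$ so that the right side is below a fixed positive rational lower bound on both components of $\Cin$. This bound and an integer value of $c_*$ are constants of the procedure, so all these choices are computable.

Now move the state of $W(M,a,p)$ into its output, and let $S_1$ and $S_2$ be constant. For every $\tau$, the new MAC has the sum-capacity that $W(M,a,p)$ has for $\tau=0$. By Lemma \ref{lem:sigma} and Theorem \ref{thm:coefficient}, $\underline\kappa/\epsilon$ and $\overline\kappa/\epsilon$ are positive and lie within $\eta$ of $\sqrt{2\Theta_\infty(M)}$. Running the algorithm with a precision below $\epsilon\eta$ determines $\sqrt{2\Theta_\infty(M)}$ to within $2\eta$. This contradicts Proposition \ref{prop:undecidable}.

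\subsection{Proof of Proposition \ref{prop:example}} \label{pf:example}

For fixed finite $n$, $\Theta_n(M)$ is the maximum of a polynomial over a compact semialgebraic set, so it is computable. By Proposition \ref{prop:undecidable}, some admissible $M$ has $\Theta_n(M)<\Theta_\infty(M)$. For $n=1$, we may instead perturb and rescale the matrix of Section \ref{sec:example} to obtain an admissible $M$ with $\Theta_1(M)<\Theta_2(M)$. In either case, take $a$ small and choose $p$ as in Subsection \ref{pf:main}. Theorem \ref{thm:coefficient} and Lemma \ref{lem:sigma} then give the strict inequality.

\section{Conclusion}

Single-letter conditions can guarantee that the cooperation gain has infinite slope \cite{kUser,State}. This work shows that the size of that gain, even to leading order, has no computable description valid for all finite MACs. It also shows that no fixed block length for coordination attains the optimal coefficient on every channel.

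Our channels have many optimal input distributions in the absence of cooperation, and the argument relies on this. It does not exclude a formula for channels without such ties. We also do not prove that $\underline\kappa=\overline\kappa$; Theorem \ref{thm:main} applies to both.

\begin{thebibliography}{99}

\bibitem{kUser} P. Noorzad, M. Effros, and M. Langberg, ``The unbounded benefit of encoder cooperation for the $k$-user MAC,'' arXiv:1601.06113.

\bibitem{State} P. Noorzad, M. Effros, and M. Langberg, ``The benefit of encoder cooperation in the presence of state information,'' arXiv:1707.05869.

\bibitem{Negligible} P. Noorzad, M. Langberg, and M. Effros, ``Negligible cooperation: Contrasting the maximal- and average-error cases,'' arXiv:1911.10449.

\bibitem{EveryBit} O. Kosut, M. Effros, and M. Langberg, ``Every bit counts: Second-order analysis of cooperation in the multiple-access channel,'' arXiv:2102.01247.

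\bibitem{Elkouss} D. Elkouss and D. P\'erez-Garc\'ia, ``Memory effects can make the transmission capability of a communication channel uncomputable,'' \emph{Nature Commun.}, vol. 9, 2018.

\bibitem{GaussUncomp} ``The uncomputability of Gaussian network capacity,'' arXiv:2612.51166.

\bibitem{QuantUncomp} ``The uncomputability of quantum capacity,'' arXiv:2612.19998.

\bibitem{Leditzky} F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, ``Playing games with multiple access channels,'' arXiv:1909.02479.

\bibitem{MIP} Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, ``$\mathrm{MIP}^*=\mathrm{RE}$,'' arXiv:2001.04383.

\bibitem{BCV} L. Bowen, M. Chapman, and T. Vidick, ``The Aldous--Lyons conjecture II: Undecidability,'' arXiv:2501.00173.

\bibitem{Gangbo} W. Gangbo, D. Jekel, K. Nam, and D. Shlyakhtenko, ``Duality for optimal couplings in free probability,'' arXiv:2105.12351.

\bibitem{Dueck} G. Dueck, ``The strong converse to the coding theorem for the multiple-access channel,'' \emph{J. Combin. Inform. System Sci.}, vol. 6, 1981.

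\bibitem{Ahlswede} R. Ahlswede, ``An elementary proof of the strong converse theorem for the multiple-access channel,'' \emph{J. Combin. Inform. System Sci.}, vol. 7, 1982.

\bibitem{Kosut} O. Kosut, ``A second-order converse bound for the multiple-access channel via wringing dependence,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, 2022.

\bibitem{Ozarow} L. Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol. 59, 1980.

\bibitem{Hekstra} A. P. Hekstra and F. M. J. Willems, ``Dependence balance bounds for single-output two-way channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, 1989.

\bibitem{Kang} W. Kang, N. Liu, and W. Chong, ``The Gaussian multiple access diamond channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 61, 2015.

\bibitem{Marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.

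\bibitem{Talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.

\bibitem{Verdu} S. Verd\'u, ``Mismatched estimation and relative entropy,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{Gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol. 97, 1975.

\end{thebibliography}

\end{document}
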